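# A Short Proof of the Relationship between Optimal State Feedback and Disturbance Response Controllers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider the linear quadratic regulator with a stable plant and a positive definite stage cost. Zhang, Zheng, Li and Li proved that the first coefficient of the optimal disturbance response controller of order $H$ approaches the optimal state feedback gain, with an explicit error bound that is exponentially small in $H$. We give a short proof of their bound, with the stated constant halved. After a reduction to a noise-free problem, it uses one orthogonality relation and geometric series. The extension to unstable plants with a given pre-stabilizing gain follows as well.

## 1. Introduction

The discrete-time linear quadratic regulator (LQR) problem asks for a causal policy that solves

$$
\min\; C:=\lim_{T\to\infty}\frac1T\,\mathbb E\sum_{t=0}^{T-1}c(x_t,u_t)
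\quad\text{subject to}\quad x_{t+1}=Ax_t+Bu_t+w_t. \tag{1}
$$

Here $x_t\in\mathbb R^n$, $u_t\in\mathbb R^m$, the initial state is fixed, and the disturbances $w_t\sim\mathcal N(0,I)$ are independent. The stage cost

$$
c(x,u)=x^\top Qx+u^\top Ru+2u^\top Sx
$$

is always assumed to be positive definite in $(x,u)$.

For a stabilizable plant, a static feedback $u_t=K_\star x_t$ is optimal (Anderson and Moore, 2007), but the cost is generally not convex in the gain. When $A$ is stable, one obtains a convex problem by searching over *disturbance response controllers* (DRCs)

$$
u_t=L_1w_{t-1}+\dots+L_Hw_{t-H}; \tag{2}
$$

see Goulart et al. (2006) and Agarwal et al. (2019). The main theorem of Zhang et al. (2023) connects the two descriptions. It bounds the distance from $K_\star$ to the first coefficient $L^{(H)}_{\star;1}$ of the optimal DRC by an explicit quantity that decays exponentially in $H$.

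**Our contribution.** We give a shorter proof of that theorem, under the same hypotheses and with half the stated constant (Theorem 2). It also covers unstable plants when a pre-stabilizing gain is given (Corollary 4). The only control-theoretic result we quote is the existence of the stabilizing solution of the algebraic Riccati equation.

The proof has two steps.

1. The optimal DRC is an orthogonal projection of the LQR impulse response, in the inner product defined by the cost (Lemmas 5 and 6). Hence $\langle d,d\rangle=\langle d,r\rangle$, where $d$ is the error before time $H$ and $r$ is the LQR input from time $H$ on.
2. The input $d$ ends before $r$ begins. The two interact only through the decaying state that $d$ leaves behind, so $\langle d,r\rangle$ can be estimated directly.

**Related Work.** The only earlier proof of this bound that we know is that of Zhang et al. (2023). It takes from Zhang et al. (2022) an explicit block formula for the normal equations, written with a Lyapunov Gramian, and an eigenvalue bound for their matrix. Its main step (Lemma 7 and Appendix A there) verifies that the LQR response solves the infinite version of these equations, by manipulating matrix series and invoking uniqueness for a Sylvester equation.

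We keep their plan of comparing the optimal DRC with the truncated LQR response. They also point to the optimality of $K_\star$ as the informal reason for their Lemma 7. Here optimality is used directly in the proof, which removes the block formulas, the Gramian, the series identities and the Sylvester equation.

Our tools are classical. Separating the cost by disturbance direction is standard in system level synthesis (Anderson et al., 2019), completing the square is the textbook approach to LQR, and the relation in step 1 is Galerkin orthogonality (Céa, 1964). The noise-free problem in Lemma 5 is the unconstrained form of the receding-horizon problem of Rawlings and Muske (1993). Receding-horizon gains can also be analyzed through the Riccati recursion, as in Zhang and Başar (2023, Theorem 3.1) for $S=0$. That gives a different exponential estimate, involving the terminal weight and the condition number of the Riccati solution. We do not use the recursion.

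## 2. Preliminaries and Problem Setup

We write $\|\cdot\|$ for the Euclidean norm of a vector, the induced norm of a matrix, and the $\ell_2$ norm of a sequence. A matrix is *stable* if its spectral radius is less than one. Put $\lambda:=\lambda_{\min}(R-SQ^{-1}S^\top)$, which is positive because $c$ is positive definite. Minimizing over $x$ gives

$$
c(x,u)\ge u^\top(R-SQ^{-1}S^\top)u\ge\lambda\|u\|^2. \tag{3}
$$

### 2.1 State-feedback controllers

We use the following standard fact (Anderson and Moore, 2007). If $(A,B)$ is stabilizable, there is a matrix $P\succeq0$ such that, with $\Psi:=R+B^\top PB$,

$$
K_\star=-\Psi^{-1}(B^\top PA+S),\qquad P=Q+A^\top PA-K_\star^\top\Psi K_\star, \tag{4}
$$

and $F:=A+BK_\star$ is stable. Expanding both sides and using (4) gives, for all $x$ and $u$,

$$
c(x,u)+(Ax+Bu)^\top P(Ax+Bu)-x^\top Px=(u-K_\star x)^\top\Psi(u-K_\star x). \tag{5}
$$

### 2.2 Disturbance response controllers

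**Open-loop stable systems.** Let $A$ be stable, and stack the coefficients of (2) as $L=[L_1;\dots;L_H]$. We set $w_s=0$ for $s<0$ and $L_k=0$ for $k>H$. Write $C(L)$ for the cost (1) of this controller and $L^{(H)}_\star$ for its minimizer, which exists and is unique by Lemma 5. We compare it with the first $H$ coefficients of the response generated by $K_\star$,

$$
L^{(\infty)}_{\star;1:H}:=[K_\star;\,K_\star F;\,\dots;\,K_\star F^{H-1}].
$$

**Open-loop unstable systems.** Given $K_0$ with $\bar A:=A+BK_0$ stable, take $u_t=K_0x_t+\bar u_t$ with $\bar u_t$ of the form (2). This is a DRC problem for the plant $(\bar A,B)$ and the positive definite cost $c(x,K_0x+\bar u)$, whose weights are $R$ and

$$
\bar Q:=Q+K_0^\top S+S^\top K_0+K_0^\top RK_0,\qquad \bar S:=S+RK_0. \tag{6}
$$

## 3. Main Results

We measure stability as Zhang et al. (2023) do.

**Definition 1.** Let $\tau\ge1$ and $\rho>0$. A square matrix $M$ is *$(\tau,e^{-\rho})$-stable* if $\|M^k\|\le\tau e^{-\rho k}$ for every $k\ge0$.

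Any two stable matrices have this property for some common pair $(\tau,\rho)$.

### 3.1 Open-loop stable systems

**Theorem 2 (Main result).** *Suppose that $c$ is positive definite and that $A$ and $A+BK_\star$ are $(\tau,e^{-\rho})$-stable. Then, for every $H\ge1$,*

$$
\|K_\star-L^{(H)}_{\star;1}\|
\le\big\|L^{(H)}_\star-L^{(\infty)}_{\star;1:H}\big\|
\le\frac{\tau^3\big(\|B\|^2\|K_\star\|\|Q\|+\|B\|\|K_\star\|\|S\|\big)}
{\lambda_{\min}(R-SQ^{-1}S^\top)\,(1-e^{-2\rho})^{5/2}}\;e^{-H\rho}.
$$

Theorem 2 of Zhang et al. (2023) bounds the left-hand side by twice the right-hand side. Their proof also passes through the middle quantity.

**Remark 3 (Sign convention).** Equation (8) of that paper prints the closed-loop matrix as $A-BK_\star$, which matches the convention $u=-Kx$ of Zhang et al. (2022). With $u=K_\star x$ the closed-loop matrix is $A+BK_\star$, and this is the matrix their proof uses.

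### 3.2 Extension to unstable systems

**Corollary 4.** *Suppose that $c$ is positive definite and that $A+BK_0$ and $A+BK_\star$ are $(\tau,e^{-\rho})$-stable. Put $\bar K_\star:=K_\star-K_0$. Then, for every $H\ge1$, the optimal pre-stabilized DRC satisfies*

$$
\|\bar K_\star-L^{(H)}_{\star;1}\|
\le\frac{\tau^3\big(\|B\|^2\|\bar K_\star\|\|\bar Q\|+\|B\|\|\bar K_\star\|\|\bar S\|\big)}
{\lambda_{\min}(R-\bar S\bar Q^{-1}\bar S^\top)\,(1-e^{-2\rho})^{5/2}}\;e^{-H\rho},
$$

*with $\bar Q$ and $\bar S$ given by (6).*

## 4. Proofs

Let $A$ be stable. For $\xi\in\mathbb R^n$ and an input $u=(u_t)_{t\ge0}\in\ell_2$, define the noise-free cost

$$
J_\xi(u):=\sum_{t\ge0}c(x_t,u_t),\qquad x_0=\xi,\quad x_{t+1}=Ax_t+Bu_t.
$$

Stability gives $x\in\ell_2$, so the sum is finite. The function $J_\xi$ is quadratic. Its quadratic part is the form $J_0$, and $J_0(u)\ge\lambda\|u\|^2$ by (3). Let $\langle\cdot,\cdot\rangle$ be the inner product with $\langle u,u\rangle=J_0(u)$.

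Let $U_H$ be the space of inputs that vanish for $t\ge H$. We identify $L\xi$ with the input $(L_1\xi,\dots,L_H\xi,0,\dots)\in U_H$.

### 4.1 Removing the noise

**Lemma 5.** *The cost $C(L)$ has a unique minimizer $L^{(H)}_\star$. For each unit vector $\xi$, the input $L^{(H)}_\star\xi$ minimizes $J_\xi$ over $U_H$.*

*Proof.* Set $X_0=I$ and $X_{k+1}=AX_k+BL_{k+1}$. Under the controller (2), induction gives

$$
x_t=A^tx_0+\sum_{k=0}^{t-1}X_kw_{t-1-k},\qquad u_t=\sum_{k=0}^{t-1}L_{k+1}w_{t-1-k}.
$$

Extend $\xi$ to an orthonormal basis $\xi_1,\dots,\xi_n$. The disturbances are independent and centered, with covariance $\sum_i\xi_i\xi_i^\top$, so

$$
\mathbb E\,c(x_t,u_t)=c(A^tx_0,0)+\sum_{i=1}^n\sum_{k=0}^{t-1}c(X_k\xi_i,L_{k+1}\xi_i).
$$

Letting $t\to\infty$ gives $C(L)=\sum_iJ_{\xi_i}(L\xi_i)$. The inputs $L\xi_1,\dots,L\xi_n$ range independently over $U_H$ and determine $L$. Thus $L$ is optimal exactly when it minimizes each summand. Each summand is a strictly convex quadratic on $U_H$, so it has a unique minimizer. ∎

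### 4.2 Relationship to the optimal state feedback gain

**Lemma 6.** *Let $u^\star_t:=K_\star F^t\xi$. Then $J_\xi(u)=\xi^\top P\xi+J_0(u-u^\star)$ for every $u\in\ell_2$.*

*Proof.* Sum (5) along the trajectory. Since $x_t\to0$,

$$
J_\xi(u)=\xi^\top P\xi+\sum_{t\ge0}(u_t-K_\star x_t)^\top\Psi(u_t-K_\star x_t).
$$

Subtracting the trajectory $(F^t\xi,u^\star_t)$ from $(x_t,u_t)$ moves the initial state to $0$ and leaves $u_t-K_\star x_t$ unchanged. The same formula, applied to this difference, shows that the last sum equals $J_0(u-u^\star)$. ∎

### 4.3 Proof of Theorem 2

The first inequality holds because $L^{(H)}_{\star;1}-K_\star$ is the top block of $L^{(H)}_\star-L^{(\infty)}_{\star;1:H}$.

For the second, put $\gamma:=e^{-\rho}$, fix a unit vector $\xi$, and split the error at time $H$:

$$
L^{(H)}_\star\xi-u^\star=d-r,\qquad
d:=\big(L^{(H)}_\star-L^{(\infty)}_{\star;1:H}\big)\xi\in U_H,\qquad
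r_t:=\begin{cases}0,&t<H,\\ u^\star_t,&t\ge H.\end{cases}
$$

By Lemmas 5 and 6, $d$ minimizes $J_0(v-r)$ over $v\in U_H$. Hence $d-r$ is orthogonal to $U_H$, and in particular $\langle d,d\rangle=\langle d,r\rangle$.

Let $y$ and $z$ be the state sequences driven from the zero state by $d$ and $r$, respectively. Both $z_t$ and $r_t$ vanish for $t<H$, and $d_t$ vanishes for $t\ge H$. Therefore

$$
\lambda\|d\|^2\le\langle d,d\rangle=\langle d,r\rangle
=\sum_{j\ge0}y_{H+j}^\top\big(Qz_{H+j}+S^\top r_{H+j}\big). \tag{7}
$$

The stability bounds on $F$ and $A$ give, for $j\ge0$,

$$
\begin{aligned}
\|r_{H+j}\|&=\|K_\star F^{H+j}\xi\|\le\tau\|K_\star\|\gamma^{H+j},\\[2pt]
\|z_{H+j}\|&=\Big\|\sum_{i=0}^{j-1}A^{j-1-i}Br_{H+i}\Big\|\le j\,\tau^2\|B\|\|K_\star\|\gamma^{H+j-1},\\[2pt]
\|y_{H+j}\|&=\Big\|\sum_{i=0}^{H-1}A^{j+i}Bd_{H-1-i}\Big\|\le\frac{\tau\|B\|\gamma^j}{\sqrt{1-\gamma^2}}\,\|d\|,
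\end{aligned}
$$

where the last line uses the Cauchy–Schwarz inequality. Insert these bounds in (7) and cancel $\|d\|$; there is nothing to prove if $d=0$. Since $\sum_{j\ge0}\gamma^{2j}=(1-\gamma^2)^{-1}$ and $\sum_{j\ge0}j\gamma^{2j-1}=\gamma(1-\gamma^2)^{-2}$, we obtain

$$
\begin{aligned}
\lambda\|d\|
&\le\frac{\tau^2\|B\|\|K_\star\|\gamma^H}{\sqrt{1-\gamma^2}}
\left(\frac{\tau\gamma\|B\|\|Q\|}{(1-\gamma^2)^2}+\frac{\|S\|}{1-\gamma^2}\right)\\[2pt]
&\le\frac{\tau^3\|B\|\|K_\star\|\big(\|B\|\|Q\|+\|S\|\big)}{(1-\gamma^2)^{5/2}}\,\gamma^H,
\end{aligned}
$$

using $\gamma<1\le\tau$. Taking the supremum over unit vectors $\xi$ proves the theorem. ∎

*Proof of Corollary 4.* The argument above uses $K_\star$ only through the identity (5) and the bound on the powers of $F$. Substituting $u=K_0x+\bar u$ in (5) gives the same identity for the data $(\bar A,B,\bar Q,R,\bar S)$ and the gain $\bar K_\star$. Moreover $\bar A+B\bar K_\star=F$. The argument therefore applies to these data without change. ∎

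## 5. Numerical Example

The following scalar problem can be solved by hand. Take

$$
A=0,\quad B=1,\quad Q=1,\quad R=\tfrac32,\quad S=-1.
$$

Then $P=K_\star=F=\lambda=\tfrac12$. With $\tau=1$ and $e^{-\rho}=\tfrac12$, Theorem 2 bounds the error of the stacked coefficients by $4.11\cdot2^{-H}$.

With $L_0:=1$ and $L_{H+1}=0$, the cost is $C(L)=\sum_{k=0}^H\big(L_k^2+\tfrac32L_{k+1}^2-2L_kL_{k+1}\big)$. Its minimizer satisfies $5L_k=2L_{k-1}+2L_{k+1}$ for $1\le k\le H$, so

$$
L^{(H)}_{\star;k}=2^{-k}-\frac{2^k-2^{-k}}{4^{H+1}-1},\qquad\text{while}\qquad K_\star F^{k-1}=2^{-k}.
$$

The error at $k=H$ is at least $2^{-H}/5$. Thus the exponent in Theorem 2 cannot be improved in general for the stacked coefficients. We make no such claim for the first coefficient alone, whose error here is of order $4^{-H}$.

## 6. Conclusion

For a stable or pre-stabilized plant with a positive definite stage cost, the optimal DRC is the orthogonal projection of the LQR response onto inputs of length $H$. The bound of Zhang et al. (2023) follows by estimating a single inner product, between the coefficient error and the discarded tail.

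## References

Agarwal, N., Bullins, B., Hazan, E., Kakade, S., and Singh, K. (2019). Online control with adversarial disturbances. In *International Conference on Machine Learning*, 111–119.

Anderson, B.D.O. and Moore, J.B. (2007). *Optimal Control: Linear Quadratic Methods*. Dover.

Anderson, J., Doyle, J.C., Low, S., and Matni, N. (2019). System level synthesis. arXiv:1904.01634.

Céa, J. (1964). Approximation variationnelle des problèmes aux limites. *Annales de l'Institut Fourier*, 14(2), 345–444.

Goulart, P.J., Kerrigan, E.C., and Maciejowski, J.M. (2006). Optimization over state feedback policies for robust control with constraints. *Automatica*, 42(4), 523–533.

Rawlings, J.B. and Muske, K.R. (1993). The stability of constrained receding horizon control. *IEEE Transactions on Automatic Control*, 38(10), 1512–1516.

Zhang, R., Li, W., and Li, N. (2022). On the optimal control of network LQR with spatially-exponential decaying structure. arXiv:2209.14376.

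Zhang, R., Zheng, Y., Li, W., and Li, N. (2023). On the relationship of optimal state feedback and disturbance response controllers. arXiv:2304.03831.

Zhang, X. and Başar, T. (2023). Revisiting LQR control from the perspective of receding-horizon policy gradient. arXiv:2302.13144.
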